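# Equilibrium Existence in Linear Fisher Markets Is NP-Complete with One Earning Limit and One Utility Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Devanur, Jain, Mai, Vazirani and Yazdanbod gave convex programs for two extensions of the linear Fisher market: $\mathcal M_1$, in which sellers limit their earnings, and $\mathcal M_2$, in which buyers limit their utility. They asked for a convex program allowing both kinds of limits. They also conjectured that their Arrow-Hurwicz theorem extends to weak gross substitutes (WGS) utilities. We prove the following.

- Deciding whether a linear market with both kinds of limits, given in binary, has an equilibrium is NP-complete. This holds even if only **one** seller and **one** buyer have a limit. So no efficiently solvable convex program captures the common generalization unless P = NP.
- In money-clearing markets, where equilibria always exist, uniqueness is coNP-hard. Unconditionally, the convex hull of their equilibrium spendings has no polynomial-size linear or semidefinite description.
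- For single-valued WGS demands and positive prices, the conjecture is true for $\mathcal M_2$ and false for $\mathcal M_1$. In $\mathcal M_1$, if every good is always demanded, it holds for all supplies and limits exactly when aggregate spending is invariant under scaling prices.
- For linear markets with both kinds of limits, one can find an $\epsilon$-equilibrium, or conclude that no exact equilibrium exists, in time polynomial in the input size and $1/\epsilon$. Unless P = NP, this cannot be improved to $\log(1/\epsilon)$.

## 1. Introduction

The linear Fisher market is the standard example of a market whose equilibria are easy to compute. They are the optimal solutions of the convex programs of Eisenberg and Gale [9] and of Shmyrev [14]. Devanur et al. [7] showed that this survives two changes to the model. In $\mathcal M_1$, a seller stops selling once he has earned a stated amount. In $\mathcal M_2$, a buyer stops buying once she has reached a stated utility. Earning limits also underlie the approximation of Nash social welfare [4, 5], and the extension to budget-additive valuations uses both kinds of limits [11].

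The first open question of [7] asks for a convex program for the common generalization, which we call $\mathcal M_{12}$. The closest earlier work is by Garg, Hoefer and Mehlhorn [11]. They showed that equilibria of $\mathcal M_{12}$ may fail to exist and may form a non-convex set. Under a sufficient condition for existence, called money clearing, they gave an FPTAS and placed the exact problem in PPAD ∩ PLS. Non-convexity does not exclude a convex program in other variables, or one that selects a single equilibrium. To our knowledge, the complexity of deciding existence was unknown.

We show that it is NP-complete, already in the smallest case not covered by [7]: an ordinary linear market with one earning limit and one utility limit. Removing either limit makes the problem polynomial. Our reduction turns a Boolean formula into a market with exactly two equilibrium price vectors per satisfying assignment. This correspondence also gives hardness of counting and of uniqueness, and an unconditional lower bound on the size of convex descriptions. Existence was previously known to be NP-complete for separable piecewise-linear concave utilities [17], which need not be gross substitutes.

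The idea is as follows. Suppose the seller of a good wants to earn $c$, and one buyer wants $d$ units of it. At price $p$, the other buyers must spend $c-dp$ on this good. We build an ordinary linear market of polynomial size whose spending on the good follows a staircase with $2^n$ steps, one per truth assignment. The line $c-dp$ runs alongside the staircase and clips a corner exactly when the assignment is satisfying.

The staircase is a market version of Zadeh's network for minimum cost flow [18]. Perturbing such a network to encode an NP-hard problem is an idea of Disser and Skutella [8], who applied it to the simplex method and to parametric flows. We show that the network can be run by the prices of a market with no limits, and that the two limits turn its exceptional steps into equilibria.

Devanur et al. also extended the Arrow-Hurwicz theorem [1] to $\mathcal M_1$ and $\mathcal M_2$ with linear utilities, and conjectured the same for WGS utilities. This theorem supplies the separating hyperplanes for the ellipsoid method, as in [3]. For single-valued demands and positive prices, we prove the conjecture for $\mathcal M_2$ and for homothetic buyers in $\mathcal M_1$. We refute it for $\mathcal M_1$ in general.

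The algorithmic purpose of the conjecture can still be met. With one kind of limit and Lipschitz WGS demands, approximate equilibria can be computed in time polynomial in $\log(1/\epsilon)$; for $\mathcal M_1$ we need a bound on some equilibrium. The $\mathcal M_1$ case is a short reduction to recent algorithms for $\ell_1$-nonexpansive maps [19, 20]. The earlier auction algorithm of Garg, Husić and Végh [12] for this model is polynomial in $1/\epsilon$.

## 2. Models

A market has a set $A$ of divisible goods and a set $B$ of buyers. Good $j$ has supply $w_j>0$ and earning limit $c_j\in(0,\infty]$. Buyer $i$ has budget $m_i>0$, utility function $u_i$ and utility limit $d_i\in(0,\infty]$. An infinite limit means no limit. Let $\bar m=\sum_i m_i$. Model $\mathcal M_1$ has no utility limits, $\mathcal M_2$ has no earning limits, and $\mathcal M_{12}$ allows both. A change of units makes all supplies 1.

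At prices $p\ge0$, seller $j$ offers $o_j(p)=\min\{w_j,c_j/p_j\}$ units, where $c_j/0=\infty$. A bundle is *optimal* for buyer $i$ if it maximizes $\min\{u_i,d_i\}$ within her budget and is a cheapest such bundle. Given optimal bundles $x_i$, the excess demand is $f_j=\sum_i x_{ij}-o_j(p)$. The prices and bundles form an *$\epsilon$-equilibrium* if
$$f_j\le\epsilon w_j\quad\text{and}\quad p_j|f_j|\le\epsilon\bar m\qquad\text{for all }j.$$
An *equilibrium* is the case $\epsilon=0$. Note that $p_jf_j$ is the money spent on $j$ minus $\min\{w_jp_j,c_j\}$.

An earning limit above $\bar m$ never binds in equilibrium, and neither does a utility limit above the utility of the whole supply. So infinite limits can be replaced by finite ones. A market is *money clearing* [11] if the total budget of each set of buyers is at most the total earning limit of the goods they value.

Utilities are *linear* if $u_i(x)=\sum_j u_{ij}x_j$ with $u_{ij}\ge0$. We assume that each buyer values some good. Let $\lambda_i(p)=\min\{p_j/u_{ij}:u_{ij}>0\}$. The goods attaining this minimum are her *maximum bang-per-buck* (MBB) goods. At positive prices, a bundle is optimal exactly when it spends $\min\{m_i,d_i\lambda_i(p)\}$, all on MBB goods.

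A buyer is *WGS* if her utility is continuous with $u(0)=0$, and the following hold for all positive prices $p$ and budgets $m$:

- There is a unique utility-maximizing bundle $x(p,m)$, and it costs $m$.
- The demand $x_j(p,m)$ is nondecreasing in $m$ and in each $p_k$ with $k\ne j$.

This is the single-valued, non-satiated case of the definition in [12]. The function $x(p,m)$ is continuous by the maximum theorem.

## 3. A Staircase in a Linear Fisher Market

This section constructs a market with no limits, which we call a ladder.

### 3.1 The ladder

Fix integers $n\ge3$ and $K\ge1$. Put
$$Q=20nK,\qquad M_1=Q+2,\qquad M_{k+1}=2M_k+2,$$
$$L=100nKM_{n+1},\qquad N=CL^3,\qquad \eta=L^2/N,$$
where $C$ is a large absolute integer constant. These numbers have $O(n+\log K)$ bits. By induction,
$$M_k-\sum_{j<k}M_j=Q+2k.\tag{1}$$

All constants hidden in $O(\cdot)$ are absolute and independent of $C$. We write $X\approx Y$ for $|X-Y|=O(n\eta)$. Since $n\eta\le1/C$, we can choose $C$ so that each such error below is less than $0.1$.

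A ladder is specified by a vector $\ell\in\{0,\pm1\}^n$ with three nonzero entries. Define
$$\rho_k=1+\frac{M_k-\ell_k}{N},\qquad \theta_k=N\ln\rho_k=M_k-\ell_k+O(\eta).$$
For $\tau\in[-1,1]^n$, let $v(\tau)=-\langle\ell,\tau\rangle\in[-3,3]$. Inner products run over the indices $1,\dots,n$. We have
$$\langle\tau,\theta\rangle\approx\langle\tau,M\rangle+v(\tau),\qquad \sum_k|\theta_k-M_k|\le4,\qquad \theta_k-\sum_{j<k}\theta_j\ge Q-2.\tag{2}$$

The ladder has goods $a_k,b_k$ for $0\le k\le n$. The goods $a_n,b_n$ are its *terminals*, and the others are *inner*. For $1\le k\le n$, good $a_{k-1}$ has supply $M_k-1$ and good $b_{k-1}$ has supply $2M_k-1$. The buyers are linear.

- Level 0 has one buyer, with budget $Q$. She values $a_0$ and $b_0$ at 1.
- Level $k$, for $1\le k\le n$, has four buyers, each with budget $M_k$. There is one for each choice of an *upper* good in $\{a_k,b_k\}$ and a *lower* good in $\{a_{k-1},b_{k-1}\}$. She values her two goods at 1, except that $a_{k-1}$ is valued at $1/\rho_k$.

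A *state* of the ladder consists of positive prices and a spending for each buyer such that:

- (a) $|\ln p(a_n)|$ and $|\ln p(b_n)|$ are at most $L/N$;
- (b) every buyer spends her whole budget on MBB goods;
- (c) every inner good $j$ receives from the ladder's buyers an amount within $2/N$ of $w_jp_j$.

Let $\xi_k=N\ln\big(p(a_k)/p(b_k)\big)$. Let $\alpha_k$ and $\beta_k$ be the amounts that level $k$ spends on $a_k$ and $b_k$, and put $D_k=\beta_k-\alpha_k$. The budgets give
$$0\le\alpha_{k-1},\beta_{k-1}\le M_k-2.\tag{3}$$

### 3.2 Prices

**Lemma 3.1.** *In every state, for $1\le k\le n$,*
$$\rho_k\,p(a_{k-1})=\max\{p(a_k),p(b_k)\},\qquad p(b_{k-1})=\min\{p(a_k),p(b_k)\}.\tag{4}$$
*Hence $\xi_{k-1}=|\xi_k|-\theta_k$, and every inner good $j$ receives $w_j+O(\eta)$.*

*Proof.* We use downward induction on $k$. Call the prices that (4) prescribes for $a_{k-1}$ and $b_{k-1}$ their targets. Both targets are $1+O(L/N)$, by (a), the induction hypothesis and $\sum_j\ln\rho_j\le L/N$. At the targets, the two supplies are therefore worth $M_k-1+O(\eta)$ and $2M_k-1+O(\eta)$.

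If $a_{k-1}$ is priced above its target, no buyer of level $k$ buys it, so by (3) it receives at most $M_k-2$. If it is priced below its target, the buyer who pairs it with a dearest upper good spends $M_k$ on it.

If $b_{k-1}$ is priced above its target, at most one buyer of level $k$ buys it, so it receives at most $2M_k-2$. If it is priced below its target, it receives at least $2M_k$.

Each of these four cases contradicts (c). ∎

**Lemma 3.2.** *Suppose $\xi_{k-1}=|\xi_k|-\theta_k$ for $1\le k\le n$.*

1. *If $|\xi_n|\le M_{n+1}+1$, then $|\xi_0|\le3Q/2$.*
2. *If $|\xi_0|\le Q/2$, then $\xi_1,\dots,\xi_n$ are nonzero.*
3. *Let $\tau\in\{\pm1\}^n$ and $\tau_{n+1}=1$. If $|\xi_n-\langle\tau,\theta\rangle|\le Q/2$, then $\xi_k$ has sign $\tau_k\tau_{k+1}$ for $k\ge1$, and $\xi_0=\tau_1(\xi_n-\langle\tau,\theta\rangle)$.*

*Proof.* Since $M_k-2\le\theta_k\le M_k+1$, downward induction gives $|\xi_k|\le M_{k+1}+1+4(n-k)$. So $|\xi_0|\le Q+3+4n\le3Q/2$, which proves part 1.

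For part 2, the identity $|\xi_k|=\theta_k+\xi_{k-1}$ and (2) give
$$|\xi_k|\ge\theta_k-\sum_{j<k}\theta_j-|\xi_0|>0.$$

For part 3, let $z_k=\xi_n-\sum_{j>k}\tau_j\theta_j$. For $k\ge1$ this differs from $\tau_k\theta_k$ by at most $\sum_{j<k}\theta_j+Q/2$, so it has sign $\tau_k$ by (2). Downward induction now gives $\xi_k=\tau_{k+1}z_k$ for all $k\ge0$. ∎

### 3.3 Spending

**Lemma 3.3.** *In every state there are $\sigma_0,\dots,\sigma_n\in[-1,1]$, with $\sigma_0=D_0/Q$ and with $\sigma_k=\operatorname{sign}\xi_k$ whenever $\xi_k\ne0$, such that the products $\tau_k=\sigma_k\cdots\sigma_n$ satisfy*
$$\alpha_n+\beta_n\approx2M_n,\qquad D_n\approx\langle\tau,M\rangle+\tau_0Q,\qquad \xi_n=\langle\tau,\theta\rangle+\tau_0|\xi_0|.\tag{5}$$

*Proof.* The buyer of level 0 buys only a cheapest good, so $\sigma_0$ has the stated property.

Fix $k\ge1$. The two buyers with lower good $a_{k-1}$ spend amounts $s_a,s_b$ on it, where the subscript names the buyer's upper good. The two buyers with lower good $b_{k-1}$ spend amounts $t_a,t_b$ on their upper goods. By Lemma 3.1,
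$$s:=s_a+s_b=M_k-1-\alpha_{k-1}+O(\eta),\qquad t:=t_a+t_b=1+\beta_{k-1}+O(\eta).$$
Also $\alpha_k=M_k-s_a+t_a$ and $\beta_k=M_k-s_b+t_b$. Adding these gives
$$\alpha_k+\beta_k=M_k+2+\alpha_{k-1}+\beta_{k-1}+O(\eta).$$
Since $\alpha_0+\beta_0=M_1-2$, the first claim follows by induction.

Subtracting gives $D_k=(s_a-s_b)+(t_b-t_a)$. So $D_k=\sigma_k(s+t)$ for some $\sigma_k\in[-1,1]$. If $\xi_k>0$, then (4) and (b) force $s_b=t_a=0$, and so $\sigma_k=1$. Likewise $\sigma_k=-1$ if $\xi_k<0$. Therefore
$$D_k=\sigma_k(M_k+D_{k-1})+O(\eta),\qquad \xi_k=\sigma_k|\xi_k|=\sigma_k(\theta_k+\xi_{k-1}).$$
Unrolling these down to $D_0=\sigma_0Q$ and $\xi_0=\sigma_0|\xi_0|$ gives the other two claims. ∎

We call $\tau=(\tau_1,\dots,\tau_n)$ the *label* of the state. Equation (5) describes the staircase: $D_n$ jumps by about $2Q$ when $\xi_n$ crosses one of the $2^n$ signed sums of $\theta_1,\dots,\theta_n$. We also need a converse.

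**Lemma 3.4.** *Let prices satisfy (a) and (4), with $\xi_1,\dots,\xi_n\ne0$. Fix an MBB spending for the buyer of level 0, and let outside buyers spend at most $1/N$ on each inner good. Then these data extend to a state in which every inner good receives exactly $w_jp_j$ in total. For fixed signs of $\xi_1,\dots,\xi_n$, the state depends continuously on the data.*

*Proof.* Work upward from level 1. At level $k$, two buyers have a unique MBB good. One spends everything on the cheaper upper good, and the other spends everything on $b_{k-1}$.

The remaining two buyers are indifferent. Let each spend on her lower good the amount it still lacks, and the rest on her upper good. By (3), the amount lacking lies between $1-O(\eta)$ and $M_k-1+O(\eta)$. It is therefore positive and within her budget. ∎

## 4. Existence and Uniqueness

Let $\phi$ be a CNF formula with $n$ variables and $K$ clauses, each on three distinct variables.

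**Theorem 4.1.** *From $\phi$ one can compute, in polynomial time, a linear market $\mathcal M(\phi)$ and a rational $\epsilon_\phi>0$ such that:*

1. *Exactly one seller and one buyer have a limit, and each buyer values at most two goods.*
2. *The number of equilibrium price vectors is twice the number of satisfying assignments.*
3. *If $\phi$ is unsatisfiable, there is no $\epsilon_\phi$-equilibrium.*

### 4.1 The market

For clause $i$, let $\ell^i_k$ be $1$, $-1$ or $0$ according as variable $k$ occurs positively, negatively or not at all. Identify assignments with vectors $\tau\in\{\pm1\}^n$. Then $v_i(\tau)=-\langle\ell^i,\tau\rangle$ equals 3 if $\tau$ falsifies the clause, and is at most 1 otherwise.

Take one ladder for each $\ell^i$, and mark its quantities with a superscript $i$. All ladders share the same terminals $a$ and $b$. Put
$$d=KN/4,\qquad c=d+KM_n,\qquad g=2d-KM_n+K(Q-2)/2,\qquad r=1-M_{n+1}/N.$$
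The rest of the market is as follows.

- Good $a$ has supply $2c$ and **earning limit** $c$. Good $b$ has supply $2d$.
- The *limited buyer* has budget $2c$ and **utility limit** $d$. She values only $a$, at 1.
- The *guard* has budget $g$. She values $b$ at 1 and $a$ at $r$.
- For $1\le k\le n$, *reader* $k$ has budget $1/N$. She values the goods $a_k,b_k$ of the first ladder at 1. The readers are needed only in Section 5.

Let $\epsilon_\phi=1/(N\bar m)$. Write $\xi=N\ln(p(a)/p(b))$ for the common value of the $\xi_n^i$, and $D$ for the mean of the $D_n^i$.

**Lemma 4.2.** *Suppose all ladders are in states, and a real number $h$ satisfies the following equations up to errors of at most $2/N$:*
$$d\,p(a)+h+\sum_i\alpha_n^i=c,\qquad g-h+\sum_i\beta_n^i=2d\,p(b).\tag{6}$$
*Then $2h/K\approx D-\xi-Q+2$.*

*Proof.* By (5), the means of the $\alpha_n^i$ and of the $\beta_n^i$ are $\approx M_n-D/2$ and $\approx M_n+D/2$. Substituting in (6) gives
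$$N(p(a)-1)\approx2D-4h/K,\qquad N(p(b)-1)\approx D+Q-2-2h/K.$$
By (a), $\xi=N(p(a)-p(b))+O(\eta)$. Subtracting the two estimates proves the lemma. ∎

### 4.2 From equilibria to assignments

**Lemma 4.3.** *In every $\epsilon_\phi$-equilibrium both limits bind, and the ladders are in states with a common label $\tau$. This label is a satisfying assignment, and*
$$0\le\xi-\langle\tau,\theta^i\rangle\le6K\qquad\text{for all }i.\tag{7}$$

*Proof.* Every good is valued by a buyer with no limit, so all prices are positive. Every good receives an amount within $1/N$ of $\min\{w_jp_j,c_j\}$.

We first bound the terminal prices. Good $a$ receives less than $c+1$, which is less than both $2c$ and $g$. So the limited buyer spends $d\,p(a)$, and the guard buys some of $b$. The latter implies $p(a)\ge r\,p(b)$. Let $h\ge0$ be the guard's spending on $a$. Then
$$d\,p(a)+h\le c+1,\qquad 2d\,p(b)\ge g-h-1.$$
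These give $p(a)\le(c+1)/d$ and
$$(2-r)\,d\,p(b)\ge g-c-2\ge d-2KM_n.$$
Together with $p(a)\ge r\,p(b)$, they place both prices within $10M_{n+1}/N$ of 1. Hence the earning limit binds, all ladders are in states, and (6) holds up to $2/N$. Since $h\ge0$, Lemma 4.2 gives
$$D-\xi\ge Q-2.1.\tag{8}$$

Next we show that every ladder is near a corner of its staircase. From $D\le2M_n$ and (8) we get $\xi\le M_{n+1}$. Also $\xi\ge N\ln r\ge-M_{n+1}-1$. So $|\xi_0^i|\le3Q/2$ by Lemma 3.2(1). Put
$$G_i=\tau_0^i\,(Q-|\xi_0^i|)\le Q.$$
By (2) and (5), $D_n^i-\xi\approx G_i-v_i(\tau^i)$. By (8), the mean of the $G_i$ is at least $Q-6$. So each $G_i$ is at least $Q-6K$, which exceeds $Q/2$.

Since $Q-|\xi_0^i|\ge-Q/2$, this forces $\tau_0^i>0$ and $|\xi_0^i|\le6K$. Lemma 3.2(2) now gives $\tau^i\in\{\pm1\}^n$, and (5) gives $0\le\xi-\langle\tau^i,\theta^i\rangle\le6K$.

In particular $|\xi-\langle\tau^i,M\rangle|\le6K+4<Q$. By (1), distinct sign vectors have inner products with $M$ that are more than $2Q$ apart. So all labels equal one vector $\tau$, which is determined by $\xi$, and (7) holds.

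Finally, (5) gives $D\le\langle\tau,M\rangle+Q+0.1$. Combining this with (2), (7) and (8),
$$\langle\tau,M\rangle+v_i(\tau)-0.1\ \le\ \xi\ \le\ \langle\tau,M\rangle+2.2.$$
Thus $v_i(\tau)<3$ for every clause $i$. ∎

### 4.3 From assignments to equilibria

**Lemma 4.4.** *Each satisfying assignment $\tau$ is the label of exactly two equilibrium price vectors.*

*Proof.* Let $t_i=\langle\tau,\theta^i\rangle$, $t^*=\max_i t_i$ and $I=[t^*,t^*+6K]$. By (7), an equilibrium with label $\tau$ has $\xi\in I$.

Consider any $\xi\in I$, with price ratios given by (4). Since $|\xi-t_i|\le6K+8\le Q/2$, Lemma 3.2(3) applies to every ladder. So $\xi_k^i$ has sign $\tau_k\tau_{k+1}$ for $k\ge1$, and $\xi_0^i=\tau_1(\xi-t_i)$. By (1), $|\xi|<M_{n+1}$. Hence $\xi>N\ln r$, and the guard strictly prefers $b$.

Let $W=\bar m-2c$ be the total budget of the buyers with no limit. Total spending equals total earning exactly when
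$$p(b)=\frac{W-c}{2d-d\,e^{\xi/N}+\sum_{j\text{ inner}}w_j\,p_j/p(b)}.\tag{9}$$
The ratios $p_j/p(b)$ depend only on $\xi$, so (4) and (9) define a continuous price vector $p(\xi)$ on $I$. Every equilibrium with label $\tau$ has this form.

We have $W=g+K(Q+4\sum_{k\le n}M_k)+n/N$, and the inner supplies total less than $3KM_{n+1}$. So the numerator and denominator of (9) are both within $4KM_{n+1}$ of $d$. It follows that $p(\xi)$ satisfies (a), and that both limits bind at these prices.

*At most two.* There is one candidate with $\xi=t^*$. For $\xi>t^*$ in $I$, the MBB goods of each buyer do not depend on $\xi$. The only indifferent buyers are those linking $a_{k-1}$ to the dearer upper good and $b_{k-1}$ to the cheaper one.

These links split the goods into two classes, one containing $a$ and the other $b$. Prices in a class are fixed multiples of its terminal's price, and each buyer spends in one fixed class. Balancing money in a class gives a linear equation for the price of its terminal. The coefficient of that price is $-d+O(L)$ for $a$ and $2d+O(L)$ for $b$, and neither is zero. So at most one equilibrium price vector with label $\tau$ has $\xi>t^*$.

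*At least two.* For $s\in[-1,6]$, put $\xi=t^*+\max\{s,0\}$ and use the prices $p(\xi)$. Set $\tau_0^i=1+s$ if $s\le0$ and $t_i=t^*$, and set $\tau_0^i=1$ otherwise. Let the buyer of level 0 in ladder $i$ spend so that $D_0^i=\tau_1\tau_0^iQ$. This is an MBB spending, because $\xi_0^i=\tau_1(\xi-t_i)$.

Let each reader buy her MBB good, and complete the ladders by Lemma 3.4. The resulting states have label $\tau$ and clear all inner goods.

Define $h(s)$ to be $c$ minus the money spent on $a$ by all buyers other than the guard. By (9), the money these buyers spend on $b$ is $2d\,p(b)-g+h(s)$. So (6) holds up to $1/N$. If $h(s)=0$, we obtain an equilibrium by letting the guard spend everything on $b$.

The function $h$ is continuous. By Lemma 4.2, (2) and (5),
$$\frac{2h(s)}K\approx2-\max_i v_i(\tau)-\max\{s,0\}-\frac QK\sum_i(1-\tau_0^i).$$
Since $\tau$ is satisfying, $-3\le\max_i v_i(\tau)\le1$. The right side is therefore at least $1$ at $s=0$, and at most $-1$ at $s=-1$ and at $s=6$. So $h$ has a zero in $(-1,0)$ and a zero in $(0,6)$. The first gives an equilibrium with $\xi=t^*$, and the second gives one with $\xi>t^*$. ∎

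Lemmas 4.3 and 4.4 prove Theorem 4.1.

### 4.4 Money-clearing markets

**Theorem 4.5.** *For money-clearing linear markets with one earning limit and one utility limit $d$:*

1. *It is coNP-hard to decide whether the equilibrium price vector is unique.*
2. *It is NP-hard to distinguish markets in which some equilibrium gives the limited buyer utility $d$ from those in which none gives her more than $2^{-|B|}d$.*

*Proof.* Add to $\mathcal M(\phi)$ a good $z$ with supply 1 and no limit, and a buyer with budget 1 who values only $z$. Let the limited buyer value $z$ at $1/R$, where $R=2^{|B|+1}\bar m$ is computed in the enlarged market. Call this market $\mathcal M'(\phi)$. It is money clearing, because every buyer values a good with no limit.

The equilibria in which the limited buyer does not buy $z$ are exactly those of $\mathcal M(\phi)$, extended by $p(z)=1$. In these she gets utility $d$.

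Suppose she buys $z$. Then $p(a)\ge R\,p(z)\ge R>2\bar m$. Every other buyer has value at least $1/2$ for some good of price at most $\bar m$, so no other buyer buys $a$. The limited buyer therefore pays $c$ for $a$, and $p(a)=R\,p(z)$. She cannot afford utility $d$, so she spends her whole budget, and $p(z)=1+c$. Her utility is less than $2/R$.

The remaining agents form an ordinary linear Fisher market, which has a unique equilibrium price vector [9]. Conversely, these prices and spendings form an equilibrium of $\mathcal M'(\phi)$. So $\mathcal M'(\phi)$ has exactly one more equilibrium price vector than $\mathcal M(\phi)$, and both claims follow. ∎

## 5. Rationality and Convex Programs

### 5.1 Rationality

The next lemma follows the rationality arguments of [7].

**Lemma 5.1.** *If a linear market in $\mathcal M_{12}$ with rational data has an equilibrium, it has one of polynomial bit length.*

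*Proof.* Take an equilibrium. A buyer who values a free good must have a finite limit, and she reaches it at no cost. The conditions on these buyers are linear in the allocation of the free goods.

For the other buyers and goods, fix the set of MBB pairs. Also fix which term attains each of the minima $\min\{m_i,d_i\lambda_i\}$ and $\min\{w_jp_j,c_j\}$. The equilibrium conditions then become linear in the prices, the $\lambda_i$ and the spendings, with the strict inequalities $p_j>0$. This system is feasible, so it has a solution of polynomial bit length. Every solution is an equilibrium. ∎

Together with Theorem 4.1, this gives the main result.

**Theorem 5.2.** *Deciding whether a linear market in $\mathcal M_{12}$, given in binary, has an equilibrium is NP-complete. Counting its equilibrium price vectors is #P-hard, even when they are finitely many. Both statements hold with one earning limit, one utility limit, and at most two valued goods per buyer.*

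### 5.2 Convex programs

Suppose a convex program, in any variables, could be constructed and solved in polynomial time, and an equilibrium could be read off efficiently whenever one exists. Then P = NP by Theorem 5.2. By Theorem 4.1(3), the same follows if it yields only $\epsilon$-equilibria, in time polynomial in the input size and $\log(1/\epsilon)$.

There is also an unconditional obstruction, which applies even to the convex hull of the equilibria. We use the following result. If the cut polytope $\operatorname{conv}\{(z_uz_v)_{u<v}:z\in\{\pm1\}^t\}$ is a linear image of the feasible region of a linear program [10] or a semidefinite program [13], then that program has size $2^{t^{\Omega(1)}}$.

**Theorem 5.3.** *There are money-clearing linear markets with $O(t^5)$ agents, one earning limit and one utility limit, with the following property. Every linear or semidefinite program whose feasible region projects onto the convex hull of the equilibrium spending matrices $(p_jx_{ij})$ has size $2^{t^{\Omega(1)}}$.*

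*Proof.* Let $n=2\binom t2$. Place variables $y_{uv}$ at the odd positions and dummy variables at the even positions. Four clauses per dummy force it to be $+1$. Four clauses per triangle force $y_{uv}y_{vw}y_{uw}=1$. On the odd positions, the satisfying assignments of this formula $\phi$ are exactly the vertices of the cut polytope.

Let $P$ be the convex hull of the equilibrium spending matrices of $\mathcal M'(\phi)$. Its face on which the limited buyer spends nothing on $z$ is the hull of the equilibria coming from $\mathcal M(\phi)$.

In such an equilibrium with label $\tau$, reader $k$ spends everything on $b_k$ if $\tau_k\tau_{k+1}=1$, and everything on $a_k$ otherwise. For odd $k$ we have $\tau_{k+1}=1$, so $\tau_k$ is $N$ times the difference of her two spendings. Hence the face maps linearly onto the cut polytope. Adding one equation to a program for $P$ gives a program for this face. ∎

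## 6. The Arrow-Hurwicz Theorem for WGS Utilities

From now on, $n$ is the number of goods. In this section all buyers are WGS and all prices are positive. The statement proved in [7] for linear utilities is
$$f(q)\cdot(p-q)>0\quad\text{for every equilibrium }p\text{ and every non-equilibrium }q.\tag{AH}$$

We begin with a lemma. Its first part is the kind of comparison used by Crandall and Tartar [6]. Its second part is a variant of the classical inequality of [1].

**Lemma 6.1.** *Let $Z:\mathbb R^n_{>0}\to\mathbb R^n$ be continuous. Suppose $Z_j$ is nondecreasing in each coordinate $k\ne j$, and $\sum_jZ_j$ is nonincreasing in every coordinate.*

1. *For all $q,z$ and $S=\{j:q_j<z_j\}$, we have $\sum_{j\in S}Z_j(q)\ge\sum_{j\in S}Z_j(z)$.*
2. *Suppose $Z(tp)\ge0$ for $0<t\le1$ and $Z(tp)\le0$ for $t\ge1$. Then $\sum_jZ_j(q)(p_j/q_j-1)\ge0$ for all $q$, with equality only if $Z(q)=0$.*

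*Proof.* Let $y=q\wedge z$ be the coordinatewise minimum. The difference of the two sides in part 1 is
$$\sum_{j\in S}\big(Z_j(q)-Z_j(y)\big)+\sum_{j\notin S}\big(Z_j(z)-Z_j(y)\big)+\Big(\sum_jZ_j(y)-\sum_jZ_j(z)\Big).\tag{10}$$
Every bracket is nonnegative, which proves part 1.

For part 2, let $r_j=p_j/q_j$. Then
$$\sum_jZ_j(q)(r_j-1)=\int_1^\infty\sum_{j:r_j>t}Z_j(q)\,dt-\int_0^1\sum_{j:r_j<t}Z_j(q)\,dt.$$
Part 1 applied to $(q,p/t)$ shows that the first integrand is nonnegative. Applied to $(p/t,q)$, it shows that the second is nonpositive. This proves the inequality.

Suppose equality holds. The first integrand is a right-continuous step function and the second is a left-continuous one, so they vanish on $[1,\infty)$ and $(0,1]$ respectively. Then in each application all brackets of (10) vanish, and so does $Z_j(p/t)$ for $j\in S$. Writing $y^t=q\wedge(p/t)$, we obtain the following.

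- For $t\ge1$: if $r_j>t$, then $Z_j(q)=Z_j(y^t)$ and $Z_j(p/t)=0$. Otherwise $Z_j(y^t)=Z_j(p/t)$.
- For $t\le1$: if $r_j<t$, then $Z_j(y^t)=Z_j(p/t)=0$. Otherwise $Z_j(q)=Z_j(y^t)$.

If $r_j\ne1$, let $t$ tend to $r_j$ from the side of 1, and then use the statement at $t=r_j$. By continuity, $Z_j(q)=0$. If $r_j=1$, the two statements at $t=1$ give $Z_j(q)=Z_j(p)=0$. ∎

### 6.1 Market $\mathcal M_1$: Earning limits only

Let $s_j(q)=q_j\sum_i x_{ij}(q,m_i)$ be the aggregate spending on good $j$. Call it *scale invariant* if $s(tq)=s(q)$ for all $q$ and all $t>0$. This holds when all buyers are homothetic.

**Theorem 6.2.** *Fix a set of WGS buyers. If their aggregate spending is scale invariant, then (AH) holds for all supplies and earning limits. If every $s_j$ is everywhere positive, the converse also holds.*

*Proof.* The function
$$Z_j(q)=q_jf_j(q)=s_j(q)-\min\{w_jq_j,c_j\}\tag{11}$$
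satisfies the monotonicity hypotheses of Lemma 6.1, since $\sum_js_j=\bar m$. If $s$ is scale invariant and $p$ is an equilibrium, then
$$Z_j(tp)=\min\{w_jp_j,c_j\}-\min\{tw_jp_j,c_j\}.$$
So part 2 of the lemma applies and gives (AH).

Conversely, suppose $v=s(p)-s(tp)\ne0$ for some $p$ and $t$. Choose $c=s(p)$, and choose supplies so large that all limits bind at $p$ and near $tp$. Then $p$ is an equilibrium. Define $q$ by $p_j/q_j=(1+\delta v_j)/t$. The coordinates of $s(q)-s(p)$ sum to zero, so
$$f(q)\cdot(p-q)=\frac\delta t\;v\cdot\big(s(q)-s(p)\big).$$
As $\delta\downarrow0$, the last inner product tends to $-\|v\|^2$. Hence (AH) fails. ∎

For example, take one buyer with budget 2 and utility $2\sqrt{x_1}+x_2$. With budget $m$ she spends $\min\{m,p_2^2/p_1\}$ on good 1, so she is WGS. With unit supplies and unit earning limits, the equilibria form the parabola $\{(t^2,t):t\ge1\}$. The non-equilibrium $(5,2)$ is the midpoint of the equilibria $(1,1)$ and $(9,3)$. So no hyperplane strictly separates it from the equilibria.

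### 6.2 Market $\mathcal M_2$: Utility limits only

**Theorem 6.3.** *For WGS buyers with any utility limits,*
$$(f(q)-f(p))\cdot(p-q)\ge0$$
*for all positive $p,q$, with equality only if $f(p)=f(q)$. In particular, (AH) holds.*

*Proof.* It suffices to prove this for the optimal bundle $\hat x$ of one buyer, with budget $m$ and limit $d$. Let $e(p)$ be the least cost of reaching utility $d$. This function is either identically infinite, or concave and hence continuous.

By continuity of $u$, every cheapest bundle reaching $d$ has utility exactly $d$. The bundle $x(p,e(p))$ is one of them, so by uniqueness of demand it is the only one. Thus $\hat x(p)=x(p,\min\{m,e(p)\})$.

Suppose $e(p),e(q)\ge m$. Apply Lemma 6.1(2) to $Z_j(z)=z_j\big(x_j(z,m)-x_j(p,m)\big)$. Its coordinates sum to $m-z\cdot x(p,m)$, and its sign condition follows from $x(tp,m)=x(p,m/t)$. This gives the claim.

Suppose $e(p),e(q)\le m$. Both bundles reach $d$, so
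$$p\cdot\hat x(q)\ge p\cdot\hat x(p),\qquad q\cdot\hat x(p)\ge q\cdot\hat x(q).$$
Adding gives the inequality. Equality makes $\hat x(q)$ a cheapest bundle at $p$, so it equals $\hat x(p)$.

Otherwise some $z$ strictly between $p$ and $q$ on their segment has $e(z)=m$. The preceding cases apply to the pairs $(p,z)$ and $(z,q)$. Both $p-z$ and $z-q$ are positive multiples of $p-q$, so rescaling and adding proves the claim, including the equality case. ∎

## 7. Polynomial Time Computation of Approximate Equilibria

### 7.1 Markets $\mathcal M_1$ and $\mathcal M_2$: WGS utilities

We use the following result of [19]. The case $r=1$ is also in [20], and the case $r=2$ goes back to the ellipsoid algorithm of [15].

**Theorem 7.1.** *Fix $r\in\{1,2\}$. Given oracle access to an $\ell_r$-nonexpansive map $T:[0,1]^n\to[0,1]^n$, a point with $\|T(q)-q\|_1\le\delta$ can be found in time polynomial in $n$ and $\log(1/\delta)$.*

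Normalize $w_j=1$ and $\bar m=1$. Let $0<\epsilon<1$ and $\kappa=\epsilon/(2n)$. For $\mathcal M_2$, put $H=1$. For $\mathcal M_1$, assume we are given $H\ge1$ such that some equilibrium has all prices in $(0,H]$.

**Theorem 7.2.** *Consider such a market in $\mathcal M_1$ or $\mathcal M_2$, with WGS buyers. Suppose aggregate demand is given by an exact oracle and is $\Lambda$-Lipschitz in the Euclidean norm on $[\kappa,2H]^n$, for a given $\Lambda\ge1$. Then an $\epsilon$-equilibrium can be found in time polynomial in the input size and $\log(\Lambda H/\epsilon)$.*

*Proof.* Let $\Pi$ clip each coordinate to $[\kappa,2H]$. In each case we choose a function $G$ and a step $\gamma\le1$ so that $T(q)=\Pi(q+\gamma G(q))$ is nonexpansive. After rescaling the cube, Theorem 7.1 gives $q$ with $\|T(q)-q\|_1\le\gamma\delta$. For this $q$,
$$G_j(q)>\delta\ \Rightarrow\ q_j\ge2H-\delta,\qquad G_j(q)<-\delta\ \Rightarrow\ q_j\le\kappa+\delta.\tag{12}$$

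For $\mathcal M_1$, take $G=Z$ from (11), $\gamma=1/(2H\Lambda+1/\kappa+1)$ and $\delta=\kappa^2$. Raising one coordinate of $q$ by $t$ decreases no coordinate of $q+\gamma Z(q)$, and raises their sum by at most $t$. So $T$ is $\ell_1$-nonexpansive.

By (12) and $Z_j(q)\ge-q_j$, every $Z_j(q)$ is at least $-2\kappa$. If $Z_j(q)\le\delta$, then $f_j(q)\le\kappa$. If $Z_j(q)>\delta$, then $q_j>H\ge p_j$, where $p$ is the promised equilibrium. Lemma 6.1(1) gives $\sum_{k:q_k>p_k}Z_k(q)\le0$. Hence $f_j(q)\le Z_j(q)\le2n\kappa=\epsilon$.

For $\mathcal M_2$, take $\delta=\epsilon/6$, $G(q)=f(q)-\delta q$ and $\gamma=\delta/(\Lambda+1)^2$. By Theorem 6.3, $T$ multiplies squared Euclidean distances by at most $1-2\gamma\delta+\gamma^2(\Lambda+1)^2\le1$.

If $q_j>1$, then $f_j(q)<0$. So (12) gives $G_j(q)\le\delta$ for all $j$, whence $f_j(q)\le\epsilon/2$ and $q_jf_j(q)\le\epsilon$. Also by (12), either $f_j(q)\ge-\delta$ or $q_j\le\epsilon$. In both cases $q_jf_j(q)\ge-\epsilon$. ∎

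### 7.2 Market $\mathcal M_{12}$: Linear utilities

With both kinds of limits, Theorem 4.1 rules out a running time polynomial in $\log(1/\epsilon)$ unless P = NP. A running time polynomial in $1/\epsilon$ is attainable, without assuming money clearing.

We use a result of Bei, Garg, Hoefer and Mehlhorn [2]: a linear market in $\mathcal M_2$ has an equilibrium with coordinatewise least prices, computable in polynomial time. Let $P(y)$ be these prices when the earning limits are dropped and the supplies are $y$.

**Lemma 7.3.** *If $y\ge y'>0$ and $p'$ is an equilibrium price vector of the $\mathcal M_2$ market with supplies $y'$, then $P(y)\le p'$.*

*Proof.* This is a standard submodularity argument [16]. Take all $d_i$ finite. Let $\Psi_i$ be a concave function with derivative $\min\{d_i,m_i/\lambda\}$ for $\lambda>0$ and $d_i$ for $\lambda\le0$. The supergradients of $\Psi_i(\lambda_i(p))$ are buyer $i$'s optimal bundles that contain no surplus of free goods. So the equilibrium prices are the minimizers over $p\ge0$ of the convex function
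$$\Phi_y(p)=y\cdot p-\sum_i\Psi_i(\lambda_i(p)).$$

Let $p=P(y)$. We have $\lambda_i(p\wedge p')=\min\{\lambda_i(p),\lambda_i(p')\}$ and $\lambda_i(p\vee p')\ge\max\{\lambda_i(p),\lambda_i(p')\}$. Together with $y\ge y'$, this gives
$$\Phi_y(p\wedge p')+\Phi_{y'}(p\vee p')\le\Phi_y(p)+\Phi_{y'}(p').$$
So $p\wedge p'$ minimizes $\Phi_y$. Since $p$ is the least minimizer, $p\le p'$. ∎

**Theorem 7.4.** *For every linear market in $\mathcal M_{12}$, one can find an $\epsilon$-equilibrium, or correctly report that no exact equilibrium exists, in time polynomial in the input size and $1/\epsilon$.*

*Proof.* By Lemma 5.1, we can compute $H$ of polynomial bit length such that, if an equilibrium exists, some equilibrium $p^*$ has prices at most $H$.

Start with $y=w$. While some $j$ has $y_j>(1+\epsilon)\,o_j(P(y))$, divide $y_j$ by $1+\epsilon$. Report that no equilibrium exists if some $y_j$ falls below $\min\{w_j,c_j/H\}$. The number of steps and all bit lengths are polynomial in the input size and $1/\epsilon$.

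By Lemma 7.3 prices only rise, so $y\ge o(P(y))$ throughout. If $p^*$ exists, then $y\ge o(p^*)$ throughout as well. Indeed, this inequality gives $P(y)\le p^*$ by Lemma 7.3, and so an updated coordinate still exceeds $o_j(P(y))\ge o_j(p^*)$. Hence a report of nonexistence is correct.

Otherwise the loop ends with $o(p)\le y\le(1+\epsilon)\,o(p)$, where $p=P(y)$. The equilibrium allocation for supplies $y$ then has $f_j\le\epsilon w_j$ and $0\le p_jf_j\le\epsilon p_jy_j\le\epsilon\bar m$. ∎

## 8. Discussion

Our reduction uses exponentially large budgets and exponentially close utilities. Theorem 7.4 shows that the hardness disappears at inverse-polynomial accuracy. We do not know whether exact existence remains NP-hard when all numbers are written in unary.

In money-clearing markets we proved hardness of choosing among equilibria. Finding an arbitrary equilibrium there lies in PPAD ∩ PLS [11], and our results do not address that problem.

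Finally, Section 6 assumes single-valued demands and positive prices, and it would be good to remove both assumptions. The general $\mathcal M_1$ algorithm relies on a fixed-point method for arbitrary $\ell_1$-nonexpansive maps. Does the market structure allow a simpler one?
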